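# Optimal Statistical Multiplexing Gain of Overlapping Virtual Base Station Pools under Limited Fronthaul Reach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fronthaul limits the distance over which a cloud radio access network (C-RAN) can share computational resource. We determine asymptotically what this limit costs when both server placement and online session assignment are optimized. The network has $n$ evenly spread heterogeneous virtual base stations (VBSs) with Markovian traffic. Each session must be served, without migration, within a disc that covers about $M$ VBSs. Blocking may exceed radio blocking by at most $\delta$. Let $\delta\to0$ and $\ln(1/\delta)\ll M\ll n$. If $n\ge M^2$, the minimum number of servers per VBS is
$$\mu-(\chi+o(1))\delta+(1+o(1))\frac{\ln(1/\delta)}{\kappa M},\qquad \kappa\approx4.911,$$
where $\mu$ is the mean load and $\chi$ is an explicit traffic constant. The constant $\kappa$ is purely geometric. Overlapping pools therefore escape the square-root law of separate pools. If instead $\ln(1/\delta)\gg\ln M$, we find the optimal margin for every $n\gg M$, and show that a reach of order $\sqrt{n\ln(1/\delta)}$ VBSs already matches full centralization.

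**Index Terms.** C-RAN, VBS pooling, statistical multiplexing, loss networks.

## I. Introduction

A C-RAN saves computational resource by letting many VBSs share servers [2]. Sharing over long distances needs expensive fronthaul, so a designer must know how much statistical multiplexing gain is available within a given distance.

Liu, Zhou, Gong, Niu and Xu [1] studied this question with a session-level model of one heterogeneous pool. They observed that the required resource approaches its large-pool limit slowly, and argued for building the network from several medium-sized pools. A related analysis treats fronthaul bandwidth [3]. The slow approach reflects a square-root law. If the allowed extra blocking is $o(M^{-1/2})$, a separate pool of $M$ VBSs needs a margin at least of order $M^{-1/2}$ per VBS.

A distance limit, however, does not force pools to be separate. The dominant workload is per-user [2], so sessions of one VBS could be processed at different nearby sites. Pools then overlap, and a surplus of idle servers can spread across the network although no session travels far. The product form of [1] is lost, and the question becomes a control problem of unbounded dimension.

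The closest earlier results are of two kinds. For a fixed finite network, Alanyali and Hajek [4] studied overflow exponents of load-sharing policies. Banerjee, Kanoria and Qian [5] found the optimal loss exponent of a fixed closed network with instantaneous service, and attained it with Scaled MaxWeight policies. For growing networks, Kanoria [6] determined the optimal mean matching distance in dimensions two and higher up to constant factors. Bansal and Feldheim [7] and Okechukwu [8] obtained polylogarithmic load gaps for allocation on connected regular graphs of bounded degree. To our knowledge, the sharp capacity requirement of a growing spatial loss network with bounded reach was not known.

This paper makes three contributions, all in the asymptotic regime (2) below.

- We prove a lower bound on the number of servers that holds for every placement and every online policy without migration.
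- We construct a design that attains it in networks with $n\ge M^2$. The optimal idle reserve is $\ln(1/\delta)/\kappa$ servers per reach disc, whatever the traffic parameters.
- For $\ln(1/\delta)\gg\ln M$, we find the exact crossover between this law and the square-root law of a fully centralized pool.

We borrow from [5] the scaled assignment rule and the form of a depletion exponent, namely stock times the logarithm of a rate ratio. Dyadic balancing goes back to [9] and is used online in [6], [7]. Exponential drift bounds follow [10]. The main new steps are a drift inequality that keeps the sharp planar exponent on arbitrarily large blocks, and a scheme that lends servers between blocks at negligible cost.

Section II presents the model. Section III states the two bounds, and Section IV derives the multiplexing gain. Section V gives examples, and Section VI concludes. Proofs are in the appendices.

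## II. Model Formulation

### A. Session Arrival and Service Discipline

There are $n$ VBSs in a square of area $n$, belonging to $V$ classes in fixed proportions $\beta_v>0$. They are evenly spread: the square is tiled by squares of a fixed area $n_0$, each holding $\beta_vn_0$ VBSs of class $v$ at arbitrary positions.

The traffic model is that of [1]. A class-$v$ VBS has $K_v\ge1$ units of radio resource (r-servers) and independent Poisson arrivals of rate $\lambda_v>0$. A session holds one r-server and one unit of computational resource (c-server). When a VBS has $u$ sessions, each ends at rate $f_v(u)/u$.

We assume that $f_v(0)=0<f_v(1)$, that $f_v(u)$ is nondecreasing, and that $f_v(u)/u$ is nonincreasing. Both traffic types of [1] satisfy this. A subscript $z$ refers to an individual VBS or to its class.

### B. Placement and Admission Control

A *design* places $N$ c-servers at arbitrary points and specifies a policy. On an arrival, the policy either blocks the session or gives it a free r-server and an idle c-server within distance $r$ of its VBS. The session keeps that c-server until it ends. The policy may be randomized and may use the whole past of the network, but not its future. The network starts empty. We call $M=\pi r^2$ the *reach*.

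A *c-blocking* is the rejection of a session that finds a free r-server. Let $P_z^{\rm b}$ be the upper limit, as $t\to\infty$, of the expected number of all rejections at $z$ by time $t$, divided by $\lambda_zt$.

### C. Stationary Distribution without Computational Limits

With unlimited c-servers the VBSs are independent birth-and-death chains, with stationary laws
$$\varphi_v(u)\propto\frac{\lambda_v^u}{\prod_{i=1}^uf_v(i)},\qquad 0\le u\le K_v.$$
Let $\mu_v$ and $\sigma_v^2$ be the mean and variance, and let $\tilde P_v=\varphi_v(K_v)$ be the radio blocking probability.

Let $\varphi_v^k$ be $\varphi_v$ conditioned on $u\le k$. Write $\mu_v^k$ for its mean and $P_v^k=\varphi_v^k(k)$. The mean of $f_v$ under $\varphi_v^k$ is $\lambda_v(1-P_v^k)$, so $P_v^k>\tilde P_v$ for $k<K_v$. Define
$$\chi_v=\max_{0\le k<K_v}\frac{\mu_v-\mu_v^k}{P_v^k-\tilde P_v}.\tag{1}$$
This is the most load that one unit of extra blocking can remove. Let $\mu,\sigma^2,\chi,\bar\lambda$ be the $\beta$-weighted averages of $\mu_v,\sigma_v^2,\chi_v,\lambda_v(1-\tilde P_v)$.

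**Definition 1.** A design is *$\delta$-feasible* if $P_z^{\rm b}\le\tilde P_z+\delta$ for every $z$. The least $N$ among such designs is $N^*$.

Write $\ell=\ln(1/\delta)$. All limits keep the traffic parameters fixed and assume
$$\delta\to0,\qquad \ell/M\to0,\qquad M/n\to0.\tag{2}$$

## III. Blocking Probability

Define
$$\kappa=\min_{0<x<1}\frac{-2\ln(1-x)}{x^2}\approx4.911,\qquad \Gamma=\min_{0<s\le\kappa M/n}\left(\frac{n\sigma^2s}{2}+\frac{\ell}{s}\right).\tag{3}$$
Without the constraint on $s$, $\Gamma$ would be the usual Chernoff margin of a single pool. If $n\ell/M^2\to\infty$, then $\Gamma\sim n\ell/(\kappa M)$.

### A. A Limit on All Designs

**Theorem 1 (Converse).** Under (2), every $\delta$-feasible design satisfies
$$N\ge n(\mu-\chi\delta)+(1-o(1))\frac{n\ell}{\kappa M}.$$
If also $\ln M=o(\ell)$, then $N\ge n\mu+(1-o(1))\Gamma$.

*Proof.* See Appendix A.

**Remark 1.** Sessions from a disc of radius $\rho r$ can use only the concentric disc of radius $(1+\rho)r$. If idle c-servers have density $\iota$, a burst exhausts the larger disc with probability roughly
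$$\exp\{-2\iota M(1+\rho)^2\ln(1+1/\rho)\}.$$
The worst radius is $\rho\approx0.398$, which gives $e^{-\kappa\iota M}$.

### B. A Design That Attains the Limit

**Theorem 2 (Achievability).** Under (2) and $\delta\le1/M$, there is a design with
$$N\le n\mu+(1+o(1))\Gamma,\qquad \max_z(P_z^{\rm b}-\tilde P_z)=o(\delta).$$
The same holds if arrivals in states $u<K_v$ are first thinned to rates $\lambda_v(u)\to\lambda_v$. In that case $\mu$ and $\tilde P_z$ denote the mean load and total rejection probability of the thinned chains.

*Proof.* See Appendices B and C.

The design puts data centers on a grid and groups them into blocks. Within a block, a session goes to the reachable data center with the least scaled load. Adjacent blocks share their boundary data centers and lend each other c-servers there. A loan changes only an accounting quota, so no session or server moves.

## IV. Statistical Multiplexing Gain

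**Theorem 3 (Wide-Area Networks).** Under (2) and $n\ge M^2$,
$$\frac{N^*}{n}=\mu-\chi\delta+\frac{\ell}{\kappa M}+o\!\left(\delta+\frac{\ell}{M}\right).$$

*Proof.* See Appendix D.

Up to normalization, $N^*/n-\mu$ is the residual pooling gain of [1]. Comparing its two terms shows when it vanishes.

**Corollary 1 (Critical Reach).** In the setting of Theorem 3, fix $\varepsilon>0$ and let $M_0=\ell/(\kappa\chi\delta)$. Eventually $N^*<n\mu$ if $M\ge(1+\varepsilon)M_0$, and $N^*>n\mu$ if $M\le(1-\varepsilon)M_0$.

**Remark 2.** A separate pool with $M\mu$ c-servers has extra blocking of order $M^{-1/2}$, by the product form of [1] and the local limit theorem. It reaches the large-pool limit only at size of order $\delta^{-2}$. Overlap reduces this to order $\delta^{-1}\ln(1/\delta)$.

**Theorem 4 (Crossover to Full Centralization).** Assume (2) and $\ln M=o(\ell)$. Let $M_{\rm c}=\sqrt{2n\ell}/(\kappa\sigma)$. Then
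$$N^*-n\mu\sim\Gamma=\sigma\sqrt{2n\ell}\times\begin{cases}1,&M\ge M_{\rm c},\\[2pt] \frac12\left(\frac{M}{M_{\rm c}}+\frac{M_{\rm c}}{M}\right),&M<M_{\rm c}.\end{cases}$$

*Proof.* See Appendix D.

**Remark 3.** When $M\ge M_{\rm c}$, Appendix A shows that the margin $(1-o(1))\sigma\sqrt{2n\ell}$ is needed even with unlimited reach. Extending the fronthaul beyond $M_{\rm c}$ therefore brings no first-order reduction of the margin.

## V. Example Scenarios

### A. Real-time Traffic

Here $f_v(u)=u\lambda_v/a_v$, where $a_v$ is the offered load. Little's law gives $\mu_v^k=a_v(1-P_v^k)$, so $\chi_v=a_v$.

Take $a=20$ and $K=30$ as in [1], with $\delta=10^{-4}$. Then $M_0\approx940$. A separate pool needs about $2\sigma^2/(\pi a^2\delta^2)\approx3\times10^6$ VBSs to reach the same limit. These figures evaluate leading terms and are not finite-size guarantees.

### B. Delay-tolerant Traffic

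Here $f_v(u)=\lambda_v/a_v$ for $u\ge1$, so $\varphi_v(u)\propto a_v^u$. The values of $\mu,\sigma,\chi$ change, but the term $\ell/(\kappa M)$ does not. The same is true for any fixed mixture of real-time and delay-tolerant VBSs.

## VI. Conclusion

We determined the computational resource that a wide-area C-RAN needs under a fronthaul distance limit. The square-root margin of medium-sized pools comes from keeping them separate. The distance limit itself costs only $\ln(1/\delta)/\kappa$ idle c-servers per reach disc.

The results are asymptotic and assume evenly spread Markovian traffic. The optimal design uses network-wide load information, and its number of data centers per reach disc grows, though arbitrarily slowly. We do not claim a sharp formula when $n<M^2$ and $\ell=O(\ln M)$.

## Appendix A: Proof of Theorem 1

Throughout the appendices, $c$ and $C$ are positive constants independent of $n,M,\delta$.

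### A. Comparison with the Unconstrained Network

Fix a $\delta$-feasible design, and let $U_z$ be the number of sessions at $z$. Couple it with independent stationary unconstrained chains $\tilde U_z\ge U_z$. To do so, use the same arrivals, the same departures while $U_z=\tilde U_z$, and separate departures otherwise.

In this appendix, probabilities refer to a uniform time in $[0,T]$, with $T\to\infty$ along a subsequence on which the law of the finite joint state converges.

**Lemma 1.** We have $\mathbb EU_z\ge\mu_z-\chi_z\delta$ and $\Pr\{U_z\ne\tilde U_z\}\le\chi_z\delta$. The c-blocking rate at $z$ is at most $C\delta$.

*Proof.* Counting level crossings gives
$$f_z(u+1)\Pr\{U_z=u+1\}\le\lambda_z\Pr\{U_z=u\}.$$
So $\Pr\{U_z=u\}/\varphi_z(u)$ is nonincreasing, and the law of $U_z$ is a mixture $\sum_kt_k\varphi_z^k$. The throughput is $\mathbb Ef_z(U_z)$, so the blocked fraction is $\sum_kt_kP_z^k$. Hence $\sum_kt_k(P_z^k-\tilde P_z)\le\delta$.

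With (1) this gives the first claim. The second follows from $U_z\le\tilde U_z$. It also gives $1-t_{K_z}\le C\delta$, so the c-blocked fraction is at most $\tilde P_z+\delta-t_{K_z}\tilde P_z\le C\delta$. ∎

### B. Local Exhaustion

Let $1/(1+\rho)$ be the minimizing $x$ in (3), and put $\gamma=2\ln(1+1/\rho)$. Then $\kappa=(1+\rho)^2\gamma$. Around a point $o$, take the inner disc of radius $\rho r$ and the outer disc of radius $(1+\rho)r$. Define:

- $I_o$, the number of idle c-servers in the outer disc;
- $F_o$, the total departure rate of sessions hosted in the outer disc;
- $\Lambda_o$, the sum of $\lambda_z\mathbf 1\{U_z<K_z\}$ over the inner disc.

The nominal rates are $\bar\Lambda=\bar\lambda\rho^2M$ and $\bar F=e^\gamma\bar\Lambda$.

**Lemma 2.** Fix $\zeta\in[0,1)$. Let $\mathcal E$ be a set of states of probability at least $\delta^{\zeta+o(1)}$. The mean number $Z$ of idle c-servers given $\mathcal E$ satisfies $Z\ge(1-\zeta-o(1))n\ell/(\kappa M)$.

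*Proof.* Suppose that $Z\le\vartheta n\ell/(\kappa M)$ along a subsequence, with $0<\vartheta<1-\zeta$. Fix a small $\varepsilon>0$. Choose $o$ uniformly among points whose inner disc lies in the square. These points have area $(1-o(1))n$.

The total departure rate is at most $\sum_zf_z(\tilde U_z)$, and $\Lambda_o$ is at least its value under $\tilde U$. By Hoeffding's inequality, these two comparison sums have any fixed relative error with probability at most $e^{-cM}=o(\Pr\mathcal E)$. Thus, given $\mathcal E$, we have $\Lambda_o\ge(1-\varepsilon)\bar\Lambda$ with probability $1-o(1)$. Averaging over $o$ also gives
$$\mathbb E[F_o\mid\mathcal E]\le(1+o(1))\bar F,\qquad \mathbb E[I_o\mid\mathcal E]\le(1+o(1))\bar I,\qquad \bar I:=\vartheta\ell/\gamma.$$
By Markov's inequality, with probability at least $c(\varepsilon)\Pr\mathcal E$,
$$\Lambda_o\ge(1-\varepsilon)\bar\Lambda,\qquad \frac{I_o}{\bar I}+\frac{F_o}{\gamma\bar F}\le1+\frac1\gamma+\varepsilon.\tag{4}$$
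Since $\ln x\le x-1$, (4) implies $I_o/\bar I+\gamma^{-1}\ln(F_o/\bar\Lambda)\le2+\varepsilon$. Put $F'=(1+\varepsilon)\max(F_o,\bar\Lambda)$ and $\Lambda'=(1-2\varepsilon)\bar\Lambda$. The inequality of arithmetic and geometric means gives
$$(I_o+1)\ln(F'/\Lambda')\le(\vartheta+C\varepsilon)\ell+C.\tag{5}$$

Start from a state satisfying (4) and run for time $t_1=C_1\ell/M$. Each event at a VBS within $(2+\rho)r$ of $o$ changes $F_o$ and $\Lambda_o$ by $O(1)$, and other events do not affect them. Except with probability $e^{-cC_1\ell}$, there are only $O(C_1\ell)=o(M)$ such events. Then $F_o\le F'$ and $\Lambda_o\ge\Lambda'$ throughout.

Count inner arrivals that find a free r-server, minus departures from the outer disc. If this count exceeds the initial $I_o$, a c-blocking has occurred in the inner disc. While the rate bounds hold, thinning and superposition show that the count dominates a random walk with up-rate $\Lambda'$ and down-rate $F'$.

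This walk reaches $I_o+1$ with probability $(\Lambda'/F')^{I_o+1}$. By an exponential supermartingale bound, it is nonnegative at some time after $t_1$ with probability at most
$$\exp\{-(\sqrt{F'}-\sqrt{\Lambda'})^2t_1\}\le e^{-c\varepsilon^2C_1\ell}.$$
For large $C_1$, (5) shows that a c-blocking occurs with probability at least $c\delta^{\vartheta+C\varepsilon}$, whatever the past and the policy.

By Lemma 1, the mean number of inner c-blockings in such a window is at most $C\delta Mt_1=\delta^{1-o(1)}$. Hence $\zeta+\vartheta+C\varepsilon\ge1$, which is false for small $\varepsilon$. ∎

### C. Completion of the Proof

Take $\mathcal E$ to be all states. Lemma 1 gives $Z\le N-n(\mu-\chi\delta)$, and the first bound follows.

Now let $\ln M=o(\ell)$. If $n\ge M^2$, the first bound implies the second. Otherwise $\Pr\{U\ne\tilde U\}\le n\chi\delta=\delta^{1-o(1)}$. For $\zeta\in(0,1)$, take
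$$\mathcal E=\Big\{U=\tilde U,\ \sum_z\tilde U_z\ge n\mu+\sigma\sqrt{2\zeta n\ell}\Big\}.$$
A sum of $n$ independent uniformly bounded variables, with variance of order $n$, exceeds its mean by $x$ standard deviations with probability $e^{-(1+o(1))x^2/2}$ when $1\ll x\ll\sqrt n$ [11, Ch. VIII]. So $\Pr\mathcal E=\delta^{\zeta+o(1)}$.

Positivity of this probability already gives $N\ge n\mu+\sigma\sqrt{2\zeta n\ell}$ for any reach, as used in Remark 3. Lemma 2 improves this to
$$N-n\mu\ge\sigma\sqrt{2\zeta n\ell}+(1-\zeta-o(1))\frac{n\ell}{\kappa M}.$$
Without the $o(1)$, the right side equals $\Gamma$ at $\zeta=\min(1,M^2/M_{\rm c}^2)$. Both $\sigma\sqrt{2n\ell}$ and $n\ell/(\kappa M)$ are at most $\Gamma$, so a fine finite grid of values of $\zeta$ finishes the proof. ∎

## Appendix B: An Isoperimetric Drift Inequality

Fix $\omega\ge3$ and put $\theta=\kappa\pi(\omega-2)^2$. Let $D=\{0,\dots,R\}^2$, with boundary $\partial D$. For $z\in[0,R]^2$, let $\mathcal N(z)$ be the points of $D$ within distance $\omega$ of $z$.

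The *cell* of $i\in D$ is the part of $[0,R]^2$ nearest to $i$. Its area is $w_i\in\{1,\frac12,\frac14\}$. Put $\alpha_i=A\ge1$ on $\partial D$ and $\alpha_i=1$ elsewhere. Write $w(S)$ and $\alpha(S)$ for sums over $S$. Given $C_0>0$, define
$$\mathcal H(p)=\sum_{i\in D}w_i(e^{-\theta p_i}-1)+\int_{[0,R]^2}\Big(e^{\theta\min_{i\in\mathcal N(z)}p_i}-1\Big)dz+\frac{C_0\theta}{\sqrt R}\sum_{i\in\partial D}|p_i|.$$

**Lemma 3.** There are $A$ and $R_0$ with the following property. For each $R\ge R_0$ there is $c_0>0$ such that $\mathcal H(p)\le-c_0$ whenever
$$p_i=\frac{q_i}{\alpha_i}-\frac1{\alpha(D)}\tag{6}$$
for a probability vector $q$ with a zero entry.

*Proof.* For a nonempty proper $S\subset D$, put $\gamma_S=\alpha(S)/\alpha(D)$, $g=\mathbf 1_S-\gamma_S$ and $p^S=g/\alpha(S)$.

Decomposing $q_i/\alpha_i$ into level sets writes $p$ as a convex combination of vectors $p^S$ with nested $S$. Because the sets are nested, the minimum over $\mathcal N(z)$ is linear along this combination. By convexity of the exponential and the absolute value, it suffices to show $\mathcal H(p^S)<0$ for each of the finitely many $S$.

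Let $s=\theta/\alpha(S)$ and $J=\{z:\mathcal N(z)\subset S\}$, with area $|J|$. Then $\min_{\mathcal N(z)}g=\mathbf 1_J(z)-\gamma_S$.

*Case 1: $\alpha(S)<A$.* Then $S$ avoids $\partial D$. If $z\in J$, every point of $\mathbb Z^2$ within distance $\omega$ of $z$ lies in $S$, since a point outside $D$ would project to a closer point of $\partial D$. So the $(\omega-1)$-neighborhood of $J$ is covered by the cells of $S$.

For nonempty $J$, the Brunn–Minkowski inequality gives $\sqrt{|S|}\ge\sqrt{|J|}+\sqrt\pi(\omega-1)$. By (3), $(1-x)^2\le e^{-\kappa x^2}$ on $[0,1]$. Hence, whether or not $J$ is empty,
$$|J|\le|S|e^{-\theta_1/|S|},\qquad \theta_1=\kappa\pi(\omega-1)^2>\theta.$$
The terms linear in $R^2\gamma_S$ cancel in $\mathcal H$, and $\gamma_S\le A/R^2$. This leaves
$$\mathcal H(p^S)=(1-e^{-s})(|J|e^s-|S|)+O(R^{-3/2}).$$
As $s=\theta/|S|$ and $|S|<A$, the first term is below a negative constant independent of $R$. This settles the case for large $R$.

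*Case 2: $\alpha(S)\ge A$.* Let $\Pi\ge1$ count the grid edges between $S$ and $D\setminus S$. One of these two sets, say $S'$, satisfies
$$|S'|\le\Pi^2,\qquad |S'\cap\partial D|\le4\Pi.\tag{7}$$
This is trivial if $\Pi>R$. Otherwise some row and some column contain no cut edge, so all uncut rows and columns lie on the same side. The other side is contained in the intersection of the cut rows with the cut columns, which gives (7).

Assume $R\ge4A^2$, so that $\sum_i\alpha_i^2\le2|D|$. Cauchy–Schwarz gives $|D|\gamma_{S''}^2\le2|S''|$ for every $S''\subset D$. Replacing $S$ by its complement only changes the sign of $g$. With (7), this yields
$$\sum_ig_i^2\le3\min(|S|,|D\setminus S|)\le3\Pi\sqrt{\alpha(S)},\qquad \sum_{i\in\partial D}|g_i|\le4\Pi+4R\gamma_{S'}\le10\Pi.$$
The set $J$ lies in the cells of $S$ and misses the cell of each point having a neighbor outside $S$. Hence $w(S)-|J|\ge\Pi/16$.

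Take $A\ge2\theta$, so that $s\le\frac12$. Using $e^x-1\le x+x^2$ for $|x|\le1$, and $\int(\mathbf 1_J-\gamma_S)^2\le\sum_ig_i^2+w(S)-|J|$, we get
$$\begin{aligned}\mathcal H(p^S)&\le-(s-s^2)(w(S)-|J|)+2s^2\sum_ig_i^2+\frac{10C_0s\Pi}{\sqrt R}\\&\le s\Pi\left(-\frac1{32}+\frac{6\theta}{\sqrt A}+\frac{10C_0}{\sqrt R}\right).\end{aligned}$$
Choose $A$ large, and then $R_0$ large enough for both cases. ∎

## Appendix C: Proof of Theorem 2

We treat the thinned case, with $\lambda_v(K_v)=0$. The symbols $\varphi_v,\mu,\sigma,\bar\lambda$ refer to the thinned chains, whose parameters converge to the original ones. It suffices to achieve the margin $(1+O(\varepsilon))\Gamma$ for each fixed small $\varepsilon>0$.

If $n>4M^3/\ell^2$, cut the network into equal squares of area between $M^3/\ell^2$ and $4M^3/\ell^2$ and treat them separately. For the pieces and for the whole, $\Gamma$ is asymptotic to the area times $\ell/(\kappa M)$. We may thus assume $n\le4M^3/\ell^2\le\delta^{-3}$. Below, $n$ is the area and $n\mu$ stands for $\sum_z\mu_z$.

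### A. Construction

*Virtual network.* The controller runs a virtual network with unlimited c-servers, driven by the real arrivals and given a simulated stationary past. It admits a real session when the virtual network accepts it and its virtual data center has a real idle c-server. The real session is placed there. Virtual sessions with no real counterpart are called ghosts.

Suppose a VBS has $u$ real and $\tilde u\ge u$ virtual sessions. Each ghost ends at rate $f_v(\tilde u)/\tilde u$. When a real session ends, its virtual copy ends with probability $\frac{f_v(\tilde u)/\tilde u}{f_v(u)/u}\le1$ and otherwise becomes a ghost.

The virtual counts $\tilde U_z$ are then independent stationary chains, and virtual occupancy dominates real occupancy at every data center. From now on all sessions are virtual. Put $\Xi=\sum_z(\tilde U_z-\mu_z)$.

*Blocks.* Choose $\omega$ large, then $A$ and a large $R_0$ by Lemma 3, with the constant $C_0$ of (12) below. Choose $h$ with $2^hR_0\le\omega\sqrt n/r<2^{h+1}R_0$, and set
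$$R=\left\lceil\frac{\omega\sqrt n}{2^hr}\right\rceil\in[R_0,2R_0],\qquad m=\frac{n}{4^hR^2}.$$
Put data centers on the grid of spacing $\sqrt m$. Then $\omega\sqrt m\le r$, and for large $\omega$ and $R_0$,
$$\varrho:=\frac{\theta m}{\kappa M}\in[1-\varepsilon,1].$$
The square splits into $4^h$ blocks, each a scaled copy of $[0,R]^2$. Each VBS is allotted to one block and uses only its set $\mathcal N(z)$ in that block. Call a set of positions with the same $\mathcal N(z)$ and the same cell a *zone*.

*Loans.* Halve the square repeatedly, alternating directions, down to single blocks. Consider a resulting rectangle $W$ of $|W|\ge2$ blocks, with halves $W^\pm$. Let $H_W$ be the sum of $\tilde U_z-\mu_z$ over $W^+$ minus the sum over $W^-$. Set
$$j_W=R\sqrt{|W|},\qquad k_W=\frac{m}{\ell j_W},\qquad \hat H_W(t)=\int_0^\infty k_We^{-k_Ws}H_W(t-s)\,ds.$$
Each block of $W^+$ borrows the signed amount $\hat H_W/|W|$ from its translate in $W^-$, through the straight line of blocks between them. The amount crossing a side is split equally among its $R-1$ non-corner data centers. Let $G_{B,i}$ be the net amount that block $B$ receives at data center $i$. Then $\sum_BG_{B,i}=0$.

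Let $X_{B,i}$ count the sessions of block $B$ hosted at $i$. Let $\mu_{B,i}=\mu mw_i+o(m)$ be the total mean load of the cell of $i$. Dropping the index $B$, put
$$y_i=X_i-\mu_i-G_i,\qquad \bar y=\frac{\sum_iy_i}{\alpha(D)}.$$
The average centered load per block in $W^\pm$ exceeds that in $W$ by $\pm H_W/|W|$. Telescoping gives
$$\sum_iy_i=4^{-h}\Xi+\sum_{W\supset B}\pm\frac{H_W-\hat H_W}{|W|}.\tag{8}$$

*Assignment.* For a large constant $\Delta$, let
$$\Phi(y)=\Delta\ln\sum_ie^{y_i/(\alpha_i\Delta)}-\bar y.$$
Its gradient $p$ has the form (6), with $q_i\propto e^{y_i/(\alpha_i\Delta)}$. Its second derivatives are $O(1/\Delta)$. Since $\bar y$ is the $\alpha$-weighted average of the $y_i/\alpha_i$,
$$\frac{y_i}{\alpha_i}\le\Phi+\bar y,\qquad \Big|\frac{y_i}{\alpha_i}-\bar y\Big|\le\alpha(D)\Phi,\qquad \min_iq_i\le|D|e^{-\Phi/\Delta}.\tag{9}$$
Time runs in cycles of length $T=\delta^{-3}$. Until time $t_0=M$ of a cycle, each arrival goes to its nearest data center. Afterwards it goes to the $i\in\mathcal N(z)$ with least $p_i$, with ties broken in a fixed order. We analyze one cycle $[0,T]$ with arbitrary initial session locations.

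*Capacity.* Data center $i$ has $1+\lceil\sum_{B\ni i}(\mu_{B,i}+\alpha_ib)\rceil$ c-servers, with $b$ chosen in Part E. Since loans cancel, (9) shows that it can be full only if $\Phi+\bar y>b$ in a block containing it.

### B. The Loans Are Small and Slow

With probability at least $1-\delta^{10}$, the following hold throughout $[0,T]$, for all rectangles and zones:
$$|H_W-\hat H_W|\le C_1\ell j_W^{3/2},\qquad |H_W|\le C_1j_W\sqrt{m\ell},\tag{10}$$
$$\begin{gathered}|\Xi|+\Big|\sum_z\big(\lambda_z(\tilde U_z)-f_z(\tilde U_z)\big)\Big|\le C_1\sqrt{n\ell},\\ \big|\#\{z\in\mathcal Z\text{ of class }v:\tilde U_z=u\}-m|\mathcal Z|\beta_v\varphi_v(u)\big|\le C\sqrt{m\ell}.\end{gathered}\tag{11}$$
Here $|\mathcal Z|$ is the area of zone $\mathcal Z$ in grid units, and $C_1$ depends only on the traffic.

To see this, note that $\mathbb E(\tilde U_z(t)-\tilde U_z(t-s))^2\le Cs$. So $H_W-\hat H_W$ is a sum of independent bounded centered variables with total variance at most $Cj_W^2m/k_W=C\ell j_W^3$. By Bernstein's inequality, for large constants each bound holds at a fixed time with half its right side, except with probability $\delta^{50}$.

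Take a union bound over a time grid of mesh $\delta^{30}$ containing $t_0$. Except with probability $CTn^2\delta^{30}\le C\delta^{21}$, no grid interval contains two jumps. Every quantity then changes by $O(1)$ within an interval, which proves the claim.

At most $\sqrt{|W|}$ of the loans of $W$ cross a given side. So $W$ contributes to $G_i$ a multiple of $\hat H_W$ with coefficient at most $2/j_W$ in absolute value. Also $d\hat H_W/dt=k_W(H_W-\hat H_W)$. Summing geometric series over $W\supset B$, we obtain from (8) and (10)
$$\Big|\frac{dG_i}{dt}\Big|\le\frac{C_0\bar\lambda m}{\sqrt R},\qquad \Big|\bar y-\frac{\Xi}{4^h\alpha(D)}\Big|\le\frac{C_0\ell}{\sqrt R},\tag{12}$$
where $C_0$ depends only on the traffic.

Since $j_W\le\sqrt{n/m}\le CM/\ell$, (10) also gives $|G_i|\le C\sqrt{m\ell}\ln(M/\ell)=o(m)$. By (11) and (12), $\bar y=o(m)$.

### C. Departure Rates

Fix a block. Constants may now depend on $\omega,A,R$.

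A session has *type* $(v,u)$ if its VBS has class $v$ and $u$ sessions. It moves to $(v,u+1)$ at rate $\lambda_v(u)$ and to $(v,u-1)$ at rate $f_v(u)(u-1)/u$. It ends at rate $d(v,u)=f_v(u)/u$. Let $Q$ be the resulting subgenerator, so $Q\mathbf 1=-d$. Define probability row vectors
$$\nu(v,u)=\frac{\beta_v\varphi_v(u)f_v(u)}{\bar\lambda},\qquad \xi(v,u)=\frac{\beta_vu\varphi_v(u)}{\mu}.$$
Detailed balance gives $\xi Q=-(\bar\lambda/\mu)\nu$, and $\xi d=\bar\lambda/\mu$. Thus $\tilde Q=Q+d\nu$ is an irreducible generator with $\xi\tilde Q=0$. In particular, $e^{t\tilde Q}$ decays exponentially on zero-sum row vectors.

Let the row vector $x_i$ count the block's sessions at $i$ by type. Put
$$Y_i=x_i-\mu_i\xi-(X_i-\mu_i)\nu,$$
which has zero sum. The assignment rule treats all VBSs of a zone alike. So under (11), $x_i$ has drift $x_iQ+\Lambda_i\nu+o(m)$, where $\Lambda_i$ is the current assignment rate to $i$. This rate cancels in the drift of $Y_i$, which is
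$$Y_i\tilde Q+(X_i-\mu_i)\nu\tilde Q+o(m).\tag{13}$$

Fix a small $\eta>0$. Let $\tau$ be the first time from $t_0$ on at which (10) or (11) fails, or $\Phi\ge\eta^2m$, or some $\|Y_i\|\ge\eta m$. Set $\tau=t_0$ if a session present at time $0$ survives to $t_0$, an event of probability at most $Cne^{-cM}$.

If none survives and (10)–(11) hold at $t_0$, all sessions are then at their nearest data centers. Hence $\Phi(t_0)$ and $Y_i(t_0)$ are $o(m)$.

Before $\tau$, (9) and Part B give $|X_i-\mu_i|\le C\eta^2m$. The departure rate at $i$ is therefore
$$x_id=\bar\lambda mw_i+O(\eta m).\tag{14}$$

### D. Exponential Moments

Let $0\le\psi\le\min(\theta m/n,\,C\sqrt{\ell/n})$, so $\psi\to0$. Put $V_\psi=e^{\theta\Phi+\psi\Xi}$.

An arrival at $i$ changes $\Phi$ by $p_i+O(1/\Delta)$, and a departure changes it by $-p_i+O(1/\Delta)$. Before $\tau$, the arrival rates are given by (11), the departure rates by (14), and the loan speeds are bounded by (12). Changes in $\Xi$ add $O(\psi\sqrt{n\ell}+n\psi^2+m\psi)=o(m)$ to the relative drift. Thus the drift of $V_\psi$ is at most
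$$\bar\lambda m\big[\mathcal H(p)+O(\eta+1/\Delta)+o(1)\big]V_\psi.$$
Choose $\Delta$ large and $\eta$ small compared with $c_0$. By Lemma 3, (9) and uniform continuity, $\mathcal H(p)\le-c_0/2$ once $\Phi$ exceeds a constant. Hence, before $\tau$,
$$\text{drift of }V_\psi\le-cmV_\psi+Cme^{\psi\Xi}.\tag{15}$$

We next show that $\Pr\{\tau\le T\}\le\delta^9$. Two ways of stopping remain to be bounded.

First, apply (15) with $\psi=0$ and optional stopping. The probability of stopping because $\Phi\ge\eta^2m$ is at most $(e^{o(m)}+CmT)e^{-\theta\eta^2m}\le e^{-cm}$.

Second, let $\mathcal M_i$ be the martingale part of $Y_i$. By (13), for $t_0\le t\le\tau$,
$$\|Y_i(t)\|\le o(m)+C\eta^2m+\Big\|\int_{t_0}^{t\wedge\tau}d\mathcal M_i(s)\,e^{(t-s)\tilde Q}\Big\|,$$
with $C$ independent of $\eta$. For fixed $t$, each coordinate of the integral is the final value of a martingale with bounded jumps and predictable variation $O(m)$. By Freedman's inequality [12], such a value exceeds $x$ in modulus with probability at most $2e^{-cx^2/(m+x)}$. So, except with probability $e^{-cm}$, the integral has norm at most $\eta m/2$ at all grid times. When no grid interval contains two jumps, $Y_i$ changes by $O(1)$ within each interval. For small $\eta$, $\|Y_i\|$ then cannot reach $\eta m$.

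Since $\ell=o(m)$, this proves the claim.

Finally, apply (15) to $e^{cmt}V_\psi$ stopped at $\tau$. On $\{\tau>t_0\}$ we have $V_\psi(t_0)\le e^{o(m)}$. So for $t_0+1\le t\le T$,
$$\mathbb E[V_\psi(t);\,t<\tau]\le1+C\,\mathbb Ee^{\psi\Xi}\le Ce^{(1+o(1))n\sigma^2\psi^2/2}.\tag{16}$$
The last step uses independence of the bounded variables $\tilde U_z$ and $\psi\to0$.

### E. Blocking and Capacity

Let $s^*$ attain $\Gamma$ in (3). Since $s^*\le\min(\kappa M/n,\sqrt{2\ell/(n\sigma^2)})$, we may take $\psi=\varrho s^*$. Set
$$b=\frac{(1+\varepsilon)\Gamma m}{\varrho n}+\frac{C_0\ell}{\sqrt R}.$$
Before $\tau$, (12) gives $\bar y\le(m/n)\Xi^++C_0\ell/\sqrt R$. Since $\Phi\ge0$ and $\psi n/m\le\theta$, the event $\Phi+\bar y>b$ implies
$$\theta\Phi+\psi\Xi^+>(1+\varepsilon)s^*\Gamma=(1+\varepsilon)\Big(\frac{n\sigma^2(s^*)^2}{2}+\ell\Big).$$
As $e^{\theta\Phi+\psi\Xi^+}\le V_0+V_\psi$, (16) bounds the probability that this happens at a given time $t\ge t_0+1$, with $t<\tau$, by $C\delta^{1+\varepsilon}$.

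The data centers of one block belong to at most nine blocks, and Poisson arrivals see time averages. Hence
$$P_z^{\rm b}\le\tilde P_z+9(C\delta^{1+\varepsilon}+\delta^9)+\frac{t_0+1}{T}=\tilde P_z+o(\delta).$$

The total capacity is at most $n\mu+4^h\alpha(D)(b+2)$. For large $R_0$ we have $\alpha(D)\le(1+\varepsilon)R^2$. Also $\Gamma m/n\ge\ell m/(\kappa M)\ge\ell/(2\kappa\pi\omega^2)$, so $2+C_0\ell/\sqrt R\le\varepsilon\Gamma m/n$ for large $R_0$ and $\ell$. Therefore $N\le n\mu+(1+O(\varepsilon))\Gamma$. ∎

## Appendix D: Proofs of Theorems 3 and 4

The lower bound in Theorem 3 is Theorem 1. For the upper bound, fix $\varepsilon>0$ and let $k$ attain the maximum in (1). Thinning arrivals in state $k$ alone produces the stationary law $(1-t)\varphi_v+t\varphi_v^k$, for any desired $t\in[0,1]$. Take
$$t=\frac{(1-\varepsilon)\delta}{P_v^k-\tilde P_v}\to0.$$
This raises blocking by $(1-\varepsilon)\delta$ and lowers the mean load by $(1-\varepsilon)\chi_v\delta$.

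Apply Theorem 2 with target $\min(\delta,1/M)$. The design is eventually $\delta$-feasible. Since $n\ge M^2$,
$$\frac Nn\le\mu-(1-\varepsilon)\chi\delta+(1+o(1))\frac{\max(\ell,\ln M)}{\kappa M}.$$
If $\ln M>\ell$, then $\ln M-\ell=\ln(\delta M)=o(\delta M+\ell)$, because $\ell\to\infty$. Letting $\varepsilon\to0$ proves Theorem 3.

In Theorem 4 we have $\delta\le1/M$ eventually, so Theorems 1 and 2 give $N^*-n\mu\sim\Gamma$. The minimum in (3) is attained at $s=\kappa\min(M,M_{\rm c})/n$, which gives the stated formula. ∎
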